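\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=25mm,bottom=20mm,left=25mm,right=20mm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Quantum algorithms with superpolynomial speedup for nonlinear Wasserstein proximal operators and mean-field games}
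\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quantum algorithm for regularized Wasserstein proximal operators with nonlinear energies, including the entropy and porous medium energies with exponent up to two. It also solves time-discretized mean-field games with the corresponding local couplings. In these problems the two Cole-Hopf heat equations remain coupled. We show that their solution is the limit of a branched continued fraction with positive coefficients, and that its truncation at depth $k$ is an entry of the inverse of a single matrix whose condition number is linear in $k$. The resulting circuit has size polynomial in the dimension $d$, the number of time steps, the strength of the nonlinearity and the range of the Cole-Hopf variables. The dependence on the precision is polylogarithmic for preparing the terminal density state, and nearly $1/\varepsilon$ for evaluating the density at a point. For the entropy, we construct instances on which this evaluation takes $d^{\bigO(1)}$ quantum queries and gates, while {\it every} randomized classical algorithm needs $d^{\Omega(\log d)}$ queries.
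\end{abstract}

\section{Introduction}

The Wasserstein proximal operator (WPO) lowers the energy of a probability density at the price of a transport cost. Its main uses involve energies that are {\it nonlinear} in the density. With the entropy it is the JKO step for the Fokker-Planck equation \cite{JKO}. With a power of the density it is the implicit step for porous medium flow. If the energy is charged at many times, one obtains a mean-field game in which the agents avoid crowded regions \cite{LL,BCDN}.

For a linear energy $\int V\rho$, a viscous regularization and the Cole-Hopf transformation reduce the WPO to two heat equations that can be solved one after the other \cite{LLO}. Jin, Liu and Yu \cite{JLY} built a quantum algorithm on this reduction, joining two Schr\"odingerized heat solvers by one Hadamard (componentwise) division. Their aim was a large quantum speedup in high dimension, and they left nonlinear energies and mean-field games for future work. The two questions are linked. The comparison in \cite{JLY} is with grid methods, whereas for a linear energy two nested Monte Carlo averages already avoid the curse of dimensionality (Remark~\ref{rem:linear}). A superpolynomial advantage in evaluating the density must therefore come from the nonlinearity.

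With a nonlinear energy, the data of each heat equation depend on the solution of the other, and one has to iterate. If each iteration is a quantum subroutine that calls the previous one at least twice, the cost is exponential in the number of iterations. We avoid this in three steps.
\begin{itemize}
\item First, we show that for an operator convex energy the nonlinear update is a positive mixture of harmonic means. The iteration then consists only of positive sums and Hadamard divisions.
\item Second, we prove that a damped iteration converges globally, in the maximum norm, in polynomially many steps.
\item Third, we perform {\it all} the nested divisions with {\it one} matrix inversion. Each division appears as a Schur complement in a matrix on a tree.
\end{itemize}

Let $\kappa$ bound the Cole-Hopf variables and their reciprocals. This is the analogue of the condition number in \cite{JLY}, and for bounded data it does not depend on $d$. Let $\Gamma$ measure the strength of the nonlinearity; for the energy $\lambda\int\rho\log\rho$ and viscosity $\beta$ it is $1+\lambda/(2\beta)$. For the nonlinear WPO, Theorem~\ref{thm:main} prepares the terminal density state, and evaluates the terminal density at a point, with
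\[
\widetilde{\bigO}(\kappa^5\Gamma^2)\qquad\text{and}\qquad\widetilde{\bigO}(\kappa^6\Gamma^2/\varepsilon)
\]
queries respectively. Here $\widetilde{\bigO}$ hides logarithms, and the error is measured against the solution in continuous space. A mean-field game with $N$ time steps costs a further factor $\widetilde{\bigO}(N^4d^2)$. The nonlinearity need not be small.

On the classical side, Theorem~\ref{thm:lower} gives regularized JKO steps for the free energy $\int(V\rho+\rho\log\rho)$ in which all parameters are polynomial in $d$, but evaluating the terminal density at the origin requires $d^{\Omega(\log d)}$ randomized queries. This is an unconditional worst-case separation in the oracle model. To our knowledge it is the first superpolynomial one for a Wasserstein proximal or mean-field game problem.

Existing quantum algorithms for matrix scaling, Schr\"odinger bridges and multimarginal transport \cite{vA,LN,Aug} have cost polynomial in the number of states, which here is exponential in $d$. Among general nonlinear solvers, that of \cite{LO} has cost exponential in the number of steps, and the Carleman method of \cite{Liu} needs weak nonlinearity. The recent algorithms of \cite{Bravyi1,Bravyi2} treat noisy initial value problems rather than forward-backward systems. Our iteration is a relative of the classical schemes in \cite{Gueant,Peyre,CPSV,BCDN}, and for the entropic WPO its contraction property is essentially in \cite{CPSV}. The correspondence between continued fractions and resolvents on trees is classical, and Sinkhorn scalings are known to be limits of resolvent equations in random matrix theory \cite{CHNR}. In quantum computing the correspondence underlies the NAND tree algorithm \cite{FGG}, and it is close to the effective resistance methods of \cite{IJ,JK}. Our lower bound builds on an idea of Zhan, Kimmel and Hassidim \cite{ZKH}, who hid the parity of a level in a NAND tree of depth $n$ to prove an $n^{\Omega(\log\log n)}$ bound.

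Section~\ref{sec:problem} states the problem and its Cole-Hopf form. Section~\ref{sec:quantum} constructs and analyzes the algorithm. Section~\ref{sec:classical} proves the classical lower bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem description and algorithm overview}\label{sec:problem}

\subsection{The regularized WPO with a nonlinear energy}

\paragraph{The control problem.}
Let $\T^d$ be the unit torus, $\rho_0$ a positive continuous probability density, $\beta,T>0$ and $\tau=T/N$. We minimize
\[
\int_0^T\!\!\int_{\T^d}\tfrac12|v|^2\rho\,\dd x\,\dd t+\sum_{j=1}^N\mathcal F_j(\rho(j\tau)),\qquad
\mathcal F_j(q)=\int_{\T^d}\big(V_jq+U_j(q)\big)\dd x,
\]
subject to $\partial_t\rho+\nabla\cdot(\rho v)=\beta\Delta\rho$ and $\rho(0)=\rho_0$. The potentials $V_j$ are continuous. For $N=1$ the optimal $\rho_T=\rho(T)$ is the regularized WPO of $\rho_0$, and \cite{LLO,JLY} treat $U_1=0$. The choice $\mathcal F_j=\tau\mathcal F$ for $j<N$ is the time discretization of a second-order mean-field game studied in \cite{BCDN}.

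\paragraph{Entropic form.}
Let $P=\e^{\beta\tau\Delta}$, and let $R$ be the law of the Markov chain $(X_0,\dots,X_N)$ with initial law $\rho_0$ and kernel $P$. We use the standard entropic form of the problem \cite{BCDN} as its definition:
\begin{equation}\label{eq:entropic}
\min_{\pi:\ \pi_0=\rho_0}\ 2\beta\KL(\pi\,|\,R)+\sum_{j=1}^N\mathcal F_j(\pi_j).
\end{equation}
Here $\pi_j$ is the $j$-th marginal of $\pi$. The optimal marginals are denoted by $\rho_j$, so $\rho_T=\rho_N$.

\begin{definition}
A function $U$ on $(0,\infty)$ is admissible if, for a real $c$ and a finite measure $\nu\ge0$,
\begin{equation}\label{eq:loewner}
U'(q)=c+\int_{[0,1]}\frac{q-1}{s+(1-s)q}\,\nu(\dd s).
\end{equation}
\end{definition}

By L\"owner's theorem this means that $U'$ is operator monotone \cite[Chapter V]{Bhatia}. In particular $U$ is operator convex, and this subclass is the one meant in the introduction. Examples are $q\log q$, the porous medium energies $q^m$ with $1<m\le2$, the fast diffusion energies $-q^m$ with $0<m<1$, and their nonnegative combinations. Thus the logarithmic and the linear coupling of mean-field game theory are both covered. All $U_j$ are assumed admissible, and are extended to $q=0$ by their limits.

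\subsection{The heat equation form via Cole-Hopf transformation}

For $z>0$, let $f_j(x,z)$ be the unique solution $b>0$ of
\begin{equation}\label{eq:f}
2\beta\log b+V_j(x)+U_j'(bz)=0 .
\end{equation}
The unknown is a list $u=(\psi_1,\dots,\psi_N,\eta_0,\dots,\eta_{N-1})$ of positive functions, and $\eta_N=1$. Set
\begin{equation}\label{eq:out}
b_j=f_j(\cdot,\psi_j\eta_j),\quad \hat\psi_j=b_j\psi_j,\quad\hat\eta_j=b_j\eta_j\quad(1\le j\le N),\qquad \hat\psi_0=\rho_0/\eta_0 .
\end{equation}
The Cole-Hopf system is
\begin{equation}\label{eq:CH}
\psi_j=P\hat\psi_{j-1},\qquad\eta_{j-1}=P\hat\eta_j\qquad(1\le j\le N).
\end{equation}
We abbreviate it as $u=\Psi(u)$. The function $\psi$ is propagated forward and $\eta$ backward, and $2\beta\log\eta$ is the Hamilton-Jacobi potential.

A continuous positive solution of \eqref{eq:CH} solves \eqref{eq:entropic}. Indeed, the law
\[
\pi^*=\eta_0(X_0)^{-1}\prod_{j=1}^Nb_j(X_j)\cdot R
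\]
has marginals $\rho_0$ and $\rho_j=b_j\psi_j\eta_j$. By \eqref{eq:f}, the cost of any competitor $\pi$ exceeds that of $\pi^*$ by
\[
2\beta\KL(\pi\,|\,\pi^*)+\sum_j\int\big(U_j(\pi_j)-U_j(\rho_j)-U_j'(\rho_j)(\pi_j-\rho_j)\big)\ge0 .
\]
So $\pi^*$ is the unique minimizer. Its marginals determine $b_j$, then $\eta_j$, then $\psi_j$, and hence \eqref{eq:CH} has at most one such solution.

The next lemma replaces the nonlinearity by divisions. Functions of the form \eqref{eq:stieltjes} are called Stieltjes functions.

\begin{lemma}[Stieltjes representation]\label{lem:stieltjes}
Put $w_j=\e^{-V_j/(2\beta)}$. Then $f_j(x,z)=w_j(x)F_j(w_j(x)z)$, where
\begin{equation}\label{eq:stieltjes}
F_j(z)=\int_{[0,1]}\frac{\mu_j(\dd s)}{s+(1-s)z}
\end{equation}
for a finite measure $\mu_j\ge0$ depending only on $U_j$ and $\beta$. With $\theta=-z\partial_zf_j/f_j$ evaluated at $(x,z)$,
\begin{equation}\label{eq:sandwich}
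\frac1{1-\theta+\theta r}\le\frac{f_j(x,rz)}{f_j(x,z)}\le1-\theta+\frac\theta r\qquad(r>0).
\end{equation}
Moreover $(1-\theta)^{-1}=1+qU_j''(q)/(2\beta)$ with $q=zf_j(x,z)$.
\end{lemma}

\begin{proof}
Drop the index $j$, and let $F$ solve \eqref{eq:f} with $V=0$. The relation between $f$ and $F$ follows by substitution, and the formula for $\theta$ by differentiating \eqref{eq:f}.

On the strip $S=\{|\im\zeta|<\pi\}$ define $H(\zeta)=\zeta+U'(\e^\zeta)/(2\beta)$. Then $H(\log(zF(z)))=\log z$. The integrand in \eqref{eq:loewner} is
\[
k_s(q)=\Big(1-s+\frac1{q-1}\Big)^{-1},
\]
and it preserves the upper half-plane. Hence $\im H(\zeta)\ge\im\zeta$ when $\im\zeta\ge0$, and $H(\bar\zeta)=\overline{H(\zeta)}$.

Fix $0<a<\pi$ and put $a'=(a+\pi)/2$. If $0\le\im\zeta\le a$ and $\re\zeta$ is large, then $\zeta$, $\e^\zeta-1$ and all $k_s(\e^\zeta)$ have arguments in $[0,a']$. Therefore
\[
|H(\zeta)-c/(2\beta)|\ge\cos(a'/2)\,|\zeta| .
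\]
The identity $k_s(1/q)=-k_{1-s}(q)$ gives the same bound as $\re\zeta\to-\infty$. It follows that $H:H^{-1}(S)\to S$ is proper, so it takes every value in $S$ the same number of times, counted with multiplicity. A real value has only real preimages, and $H'\ge1$ on $\mathbb R$. The number is therefore one, and $H^{-1}$ is holomorphic on $S$.

Now $\log F(\e^\omega)=H^{-1}(\omega)-\omega$ has imaginary part in $(-\pi,0]$ when $0<\im\omega<\pi$. Thus $F$ is positive on $(0,\infty)$, extends holomorphically to $\mathbb C\setminus(-\infty,0]$, and satisfies $\im F\le0$ in the upper half-plane. These properties characterize Stieltjes functions \cite[Corollary 7.4]{SSV}, which proves \eqref{eq:stieltjes}.

By \eqref{eq:stieltjes}, the ratio in \eqref{eq:sandwich} equals $\E(1-\sigma+\sigma r)^{-1}$ for a random variable $\sigma\in[0,1]$ with mean $\theta$. Jensen's inequality gives the lower bound. The inequality $(1-\sigma+\sigma r)^{-1}\le1-\sigma+\sigma/r$ gives the upper bound.
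\end{proof}

The gradient of $\log\hat\psi_j$ with respect to $(\log\psi_j,\log\eta_j,\log w_j)$ is $(1-\theta,-\theta,1-\theta)$, and symmetrically for $\hat\eta_j$. This has two consequences.
\begin{itemize}
\item $\Psi$ preserves the order in which $u\preceq u'$ means $\psi_j\le\psi_j'$ and $\eta_j\ge\eta_j'$ for all $j$.
\item Both $u\mapsto(\hat\psi,\hat\eta)$ and $\Psi$ are nonexpansive for $\dist(u,u')=\max_i\|\log(u_i/u_i')\|_\infty$.
\end{itemize}

\paragraph{Condition numbers.}
The algorithm is given numbers $\kappa\ge2$ and $\Gamma$ such that, at the solution,
\begin{equation}\label{eq:kappa}
\kappa^{-1}\le\psi_j,\ \eta_{j-1},\ \hat\psi_{j-1},\ \hat\eta_j\le\kappa,\qquad
1+\frac{\rho_jU_j''(\rho_j)}{2\beta}\le\Gamma\qquad(1\le j\le N).
\end{equation}
All $b_j$ and $\rho_j$, including $\rho_0$, then lie in $[\kappa^{-2},\kappa^2]$. One may take $\Gamma=1+\lambda/(2\beta)$ for $U_j'=\lambda\log q$, and $\Gamma=1+\lambda\kappa^2/(2\beta)$ for $U_j'=\lambda q^a$ with $0<a\le1$.

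\begin{lemma}[Estimates for the heat equation quantities]\label{lem:estimates}
Suppose $M^{-1}\le\rho_0\le M$ and $|V_j|\le V_j^*$, and put $M'=M\exp(\sum_{j<N}V_j^*/\beta)$. Then \eqref{eq:CH} has a smooth positive solution $u^*$, and the first condition in \eqref{eq:kappa} holds whenever
\[
\kappa\ge M'\exp\Big(\frac1{2\beta}\sum_{j=1}^N\big(V_j^*+\max_{[1/M',M']}|U_j'|\big)\Big).
\]
\end{lemma}

\begin{proof}
Put $s_0=M$, $s_j=s_{j-1}\e^{V_j^*/\beta}$ and $\underline b_j=\exp(-(V_j^*+U_j'(s_{j-1}))/(2\beta))$. Define a list $u^+$ of constants by $\eta_{j-1}=\underline b_j\eta_j$ and $\psi_j=s_{j-1}/\eta_{j-1}$. If $V_j(x)$ were $V_j^*$, then $f_j(x,\psi_j\eta_j)$ would be $\underline b_j$. So in general it lies in $[\underline b_j,\underline b_j\e^{V_j^*/\beta}]$. This gives $\hat\eta_j\ge\eta_{j-1}$ and $\hat\psi_{j-1}\le\psi_j$, and hence $\Psi(u^+)\preceq u^+$.

Replacing $M$ by $1/M$ and $V_j^*$ by $-V_j^*$ gives $u^-\preceq u^+$ with the reverse inequalities. The iterates $\Psi^l(u^+)$ therefore decrease to a limit between $u^-$ and $u^+$. It solves \eqref{eq:CH} by dominated convergence, and it is smooth because it lies in the range of $P$. The bounds are read off from $u^\pm$.
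\end{proof}

This bound does not involve $d$. When $\mathcal F_j=\tau\mathcal F$ for $j<N$, it is also uniform in $N$. The true range in \eqref{eq:kappa} can be much smaller, as in Section~\ref{sec:classical}.

\section{Quantum algorithm for nonlinear Wasserstein proximal operators}\label{sec:quantum}

\subsection{Nested Hadamard divisions by one matrix inversion}

Consider a finite rooted forest of depth at most $h$. Each node $v$ carries a number $D_v\ge0$, and the edge to a child $v'$ carries a weight $a_{v'}\ge0$. Starting from the leaves, define the value of $v$ by
\begin{equation}\label{eq:cf}
G_v=\Big(D_v+\sum_{v'\text{ child of }v}a_{v'}G_{v'}\Big)^{-1},
\end{equation}
and assume that no denominator vanishes. Let $D$ and $G$ be the corresponding diagonal matrices, and put
\[
B\ket v=\sum_{v'\text{ child of }v}\sqrt{a_{v'}}\,\ket{v'},\qquad A=D+B-B^\dagger .
\]

\begin{theorem}[Nested division]\label{thm:division}
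The matrix $A$ is invertible, and $\bra{v}A^{-1}\ket{v'}=\delta_{vv'}G_v$ for all roots $v,v'$. Moreover,
\[
\|A^{-1}\|\le(2h+1)\max_vG_v .
\]
\end{theorem}

\begin{proof}
Different nodes have disjoint sets of children, so $B^\dagger GB$ is diagonal and \eqref{eq:cf} reads $G^{-1}=D+B^\dagger GB$. Put $C=G^{1/2}BG^{1/2}$. Then $C^\dagger C=I-G^{1/2}DG^{1/2}\le I$ and $C^{h+1}=0$. Also
\[
G^{1/2}AG^{1/2}=I-C^\dagger C+C-C^\dagger=(I-C^\dagger)(I+C).
\]
Hence
\[
A^{-1}=G^{1/2}WG^{1/2},\qquad W=\sum_{i,j\ge0}(-C)^i(C^\dagger)^j .
\]
Since $C^\dagger$ annihilates the roots, only $i=j=0$ contributes to their matrix entries.

The positive operators $C^j(C^\dagger)^j$ decrease with $j$. Their alternating sum $S=\sum_j(-1)^jC^j(C^\dagger)^j$ therefore satisfies $0\le S\le I$. Grouping the terms of $W$ by $i-j$ gives
\[
W=S+\sum_{i=1}^h\big((-C)^iS+S(C^\dagger)^i\big),
\]
and so $\|W\|\le2h+1$.
\end{proof}

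No positive lower bound on $D$ is needed. Thus we need not add artificial dissipation to $A$, and this is what permits a logarithmic dependence on the precision.

\subsection{Iteration for the coupled heat equations}

We use the damped iteration
\begin{equation}\label{eq:iter}
u^{(0)}=1,\qquad u^{(l+1)}=\tfrac12\big(u^{(l)}+\Psi(u^{(l)})\big).
\end{equation}
It is nonexpansive, so $\dist(u^{(l)},u^*)\le\log\kappa$. Consequently all iterates, and all functions to which $P$ is applied, take values in $[\kappa^{-2},\kappa^2]$.

\begin{theorem}[Global convergence]\label{thm:conv}
Let $0<\varepsilon<1/2$. For a large enough absolute constant $C_0$, one has $\dist(u^{(k)},u^*)\le\varepsilon/40$ with
\begin{equation}\label{eq:k}
k=\begin{cases}
\big\lceil C_0\Gamma\log(\kappa/\varepsilon)\big\rceil,&N=1,\\[1mm]
\big\lceil C_0\Gamma N^2\big(d\log(2+\tfrac1{\beta\tau})+\log\tfrac{\kappa N}\varepsilon\big)\big\rceil,&N\ge2.
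\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
All expectations are under $\pi^*$, and a function with index $j$ is evaluated at $X_j$. Let $\theta_j(x)$ be the number $\theta$ of Lemma~\ref{lem:stieltjes} at the solution, so that $1-\theta_j\ge1/\Gamma$ for $j\ge1$. Put $\theta_0=1$. On lists $g=(g_1^+,\dots,g_N^+,g_0^-,\dots,g_{N-1}^-)$, with the convention $g_0^+=g_{N+1}^+=g_N^-=0$, define
\begin{align*}
(Kg)_{j+1}^+&=\E\big[(1-\theta_j)g_j^++\theta_jg_j^-\,\big|\,X_{j+1}\big],\qquad 0\le j<N,\\
(Kg)_{j-1}^-&=\E\big[(1-\theta_j)g_j^-+\theta_jg_j^+\,\big|\,X_{j-1}\big],\qquad 1\le j\le N.
\end{align*}

\textbf{A linear majorant.}
Let $\ell(r)=r+r^{-1}-2$. This function is convex, $\ell(1/r)=\ell(r)$ and $\ell(r)\ge(\log r)^2$. For an arbitrary $u$ put $r_+=\psi_j/\psi_j^*$ and $r_-=\eta_j/\eta_j^*$. Applying \eqref{eq:sandwich} with $r=r_+r_-$ gives
\[
\hat\psi_j/\hat\psi_j^*\le(1-\theta_j)r_++\theta_j/r_-,\qquad
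\hat\psi_j^*/\hat\psi_j\le(1-\theta_j)/r_++\theta_jr_- .
\]
Adding them,
\[
\ell(\hat\psi_j/\hat\psi_j^*)\le(1-\theta_j)\ell(r_+)+\theta_j\ell(r_-).
\]
This also holds for $j=0$, and it holds for $\hat\eta_j$ with the signs exchanged.

Let $p$ be the kernel of $P$. The pair $(X_j,X_{j+1})$ has density $\hat\psi_j^*(x)p(x,y)\hat\eta_{j+1}^*(y)$. Hence $P\hat\psi_j/\psi_{j+1}^*=\E[\hat\psi_j/\hat\psi_j^*\,|\,X_{j+1}]$, and similarly backward. By Jensen's inequality, $\ell(\Psi(u)/u^*)\le K\ell(u/u^*)$ componentwise. Using convexity once more,
\[
\ell(u^{(l)}/u^*)\le g^{(l)}:=\kappa\Big(\frac{I+K}2\Big)^l\mathbf 1 .
\]

If $N=1$, put $r_0=1-1/(2\Gamma)$. The constant list $g=(1,r_0)$ satisfies $Kg\le r_0g$, because $\theta_1\le r_0^2$. Hence $g^{(l)}\le2\kappa(1-1/(4\Gamma))^l$, which settles this case.

\textbf{Decay in mean square.}
Let $\mathcal I(g)=\sum_j\E(g_j^++g_j^-)$ and $\langle g,g'\rangle=\mathcal I(gg')$. The definition of $K$ gives
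\begin{equation}\label{eq:mass}
\mathcal I(Kg)=\mathcal I(g)-\E(1-\theta_N)g_N^+ .
\end{equation}
Since $(Kg)^2\le K(g^2)$, it follows that $\|K\|\le1$. Expanding the squares and applying \eqref{eq:mass} to $g^2$, one obtains
\begin{align*}
2\langle g,g-Kg\rangle={}&\sum_{j=1}^N\E(1-\theta_j)\big[(g_{j+1}^+-g_j^+)^2+(g_{j-1}^--g_j^-)^2\big]\\
&+\sum_{j=0}^{N-1}\E\theta_j(g_{j+1}^+-g_j^-)^2+\sum_{j=1}^N\E\theta_j(g_{j-1}^--g_j^+)^2 .
\end{align*}
Along every path, $g_j^\pm$ is a sum of at most $N$ of the increments in the first line. By the Cauchy-Schwarz inequality, that line is at least $\|g\|^2/(\Gamma N^2)$. Therefore
\[
\Big\|\frac{g+Kg}2\Big\|^2\le\frac{\|g\|^2+\langle g,Kg\rangle}2\le\Big(1-\frac1{4\Gamma N^2}\Big)\|g\|^2 .
\]
So $\|g^{(l)}\|\le\kappa\sqrt{2N}\,r_1^l$, with $r_1=1-1/(8\Gamma N^2)$.

\textbf{Uniform decay.}
The Fourier series of the heat kernel gives $p\le p^*:=(1+(4\pi\beta\tau)^{-1/2})^d$. By \eqref{eq:kappa}, the law of $X_j$ given $X_{j-1}$ or given $X_{j+1}$ is at most $\kappa^2p^*\rho_j$. Hence
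\[
\|g^{(l+1)}\|_\infty\le\tfrac12\|g^{(l)}\|_\infty+\kappa^2p^*\|g^{(l)}\| .
\]
Since $r_1\ge7/8$, this yields $\|g^{(l)}\|_\infty=\bigO(\kappa^3p^*\sqrt N\,r_1^l)$, and \eqref{eq:k} follows.
\end{proof}

We next discretize. Let $L\ge1$ bound $\|V_j\|_\infty/(2\beta)$ and the Lipschitz constants of $V_j/(2\beta)$ and $\log\rho_0$. Take a uniform grid with $N_x$ points per direction, where $N_x$ is a power of two. For grid points $x,y$, let $\tilde P(x,y)$ be the mass that $p(x,\cdot)$ gives to the cell centered at $y$.

\begin{lemma}[Discretization]\label{lem:disc}
Put $L'=L+\kappa^4/\sqrt{2\beta\tau}$ and $\delta=c\varepsilon/k$, with $c$ a small absolute constant. Suppose $N_x\ge\sqrt d\,L'/\delta$. There are rational functions
\begin{equation}\label{eq:rational}
\tilde f_j(x,z)=\sum_{i}\frac{c_{ji}(x)}{s_{ji}(x)+(1-s_{ji}(x))z},\qquad
c_{ji}\ge0,\quad s_{ji}\in[0,1],\quad\sum_ic_{ji}\le2\kappa^2,
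\end{equation}
with $\bigO((L+\log\frac\kappa\delta)\log\frac1\delta)$ terms and the following properties. The coefficients are obtained from $w_j(x)$ and from constants independent of $V_j$ and $\rho_0$ by arithmetic operations. The iterates $\tilde u^{(l)}$ formed with $\tilde P$ and $\tilde f_j$ satisfy $\dist(\tilde u^{(l)},u^{(l)})\le\varepsilon/40$ on the grid for $l\le k$. Finally, $\tilde\rho=\tilde\psi_N^{(k)}\tilde f_N(\cdot,\tilde\psi_N^{(k)})$ satisfies $|\log(\tilde\rho/\rho_T)|\le\varepsilon/10$ and has grid average at least $1/2$.
\end{lemma}

\begin{proof}
Write \eqref{eq:stieltjes} as $F_j(z)=F_j(\infty)+\int_{[0,\infty)}(t+z)^{-1}\sigma(\dd t)$, and let $Z=\e^L\kappa^4$. Replace the integrand by $1/z$ for $t<\delta/Z$, and by $1/t$ for $t>Z/\delta$. Split the remaining range into intervals $[a,2a]$. On each, the Taylor series of $t\mapsto(t+z)^{-1}$ at the midpoint has ratio at most $1/3$. Hence Gauss quadrature for $\sigma$ with $\bigO(\log\frac1\delta)$ nodes, whose weights are positive, has relative error at most $\delta$. We obtain
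\[
\tilde F_j(z)=\sum_i\frac{m_i}{\sigma_i+(1-\sigma_i)z}=\e^{\bigO(\delta)}F_j(z),\qquad 1/Z\le z\le Z,
\]
with $m_i\ge0$ and $\sigma_i\in[0,1]$. The function $\tilde f_j=w_j\tilde F_j(w_jz)$ has the form \eqref{eq:rational}, with
\[
s_{ji}=\frac{\sigma_i}{\sigma_i+(1-\sigma_i)w_j},\qquad c_{ji}=\frac{m_iw_j}{\sigma_i+(1-\sigma_i)w_j}.
\]
Since $f_j$ decreases in $z$ and $zf_j$ increases, $f_j(x,1)\le\max(b_j,\rho_j)\le\kappa^2$. This bounds $\sum_ic_{ji}=\tilde f_j(x,1)$.

The estimate $|\nabla Pg|\le\|g\|_\infty/\sqrt{2\beta\tau}$ shows that the logarithms of the components of $u^{(l)}$ and $u^*$ have Lipschitz constant at most $\kappa^4/\sqrt{2\beta\tau}$. So $\log\hat\psi_j$ and $\log\hat\eta_j$ are $L'$-Lipschitz, and they vary by at most $\delta$ in a cell. One discrete step, applied to $u^{(l)}$, therefore differs from $u^{(l+1)}$ by $\bigO(\delta)$ in $\dist$. The discrete step is nonexpansive, because $-z\partial_z\tilde f_j/\tilde f_j\in[0,1]$. Hence the errors add up to $\bigO(k\delta)$.

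The bound on $\tilde\rho/\rho_T$ follows from Theorem~\ref{thm:conv}, since $\log(z\tilde f_N)$ is $1$-Lipschitz in $\log z$. Lastly, $\rho_T=\hat\psi_N^*$ has integral one and its logarithm varies by at most $\delta$ in a cell. This gives the grid average.
\end{proof}

\subsection{Quantum algorithm for the regularized Wasserstein proximal operator}

\subsubsection{Assembly of the quantum subroutines}

The input is given by evaluation oracles
\[
\ket{j,x,y}\mapsto\ket{j,x,y\oplus V_j(x)},\qquad\ket{x,y}\mapsto\ket{x,y\oplus\rho_0(x)},
\]
which return as many bits as requested. Unlike the state preparation oracles of \cite{JLY}, these have exact classical counterparts. The quadrature constants of Lemma~\ref{lem:disc} do not depend on the oracles and are built into the circuit. Recall that a block-encoding of $A$ with normalization $\alpha$ is a unitary whose top left block is $A/\alpha$.

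\paragraph{Step 1: Unfolding the iteration.}
We omit the tildes on the iterates. For $1\le j<N$, the forward update is
\begin{align*}
\frac1{\psi_{j+1}^{(l+1)}(x)}&=\Big(\tfrac12\psi_{j+1}^{(l)}(x)+\tfrac12\sum_{y,i}\tilde P(x,y)c_{ji}(y)H_{ji}^{(l)}(y)\Big)^{-1},\\
H_{ji}^{(l)}(y)&=\Big(s_{ji}(y)\,\frac1{\psi_j^{(l)}(y)}+(1-s_{ji}(y))\,\eta_j^{(l)}(y)\Big)^{-1}.
\end{align*}
For $j=0$ the sum in the first line is replaced by $\sum_y\tilde P(x,y)\rho_0(y)/\eta_0^{(l)}(y)$. The backward update has $\psi$ and $\eta$ exchanged. We add the trivial relations $\psi=(1/\psi)^{-1}$, $\eta=(1/\eta)^{-1}$ and $\tilde\rho=(1/\tilde\rho)^{-1}$, together with
\[
\frac1{\tilde\rho(x)}=\Big(\sum_ic_{Ni}(x)H_{Ni}^{(k)}(x)\Big)^{-1}.
\]
Each relation has the form \eqref{eq:cf} with $D_v=0$.

Start with one root $\tilde\rho(x)$ for each grid point and expand recursively, creating a new node for every occurrence of a quantity. The components of $u^{(0)}$, the function $\eta_N$, and their reciprocals are leaves with $D_v=1$. The forest has depth $h=\bigO(k)$, and the weights leaving a node sum to at most $2\kappa^2$. All values are at most $2\kappa^2$; note that each $H$ is a harmonic mean of two such values. By Theorem~\ref{thm:division},
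\begin{equation}\label{eq:Ainv}
\|A^{-1}\|\le\alpha':=2\kappa^2(2h+1)=\bigO(\kappa^2k).
\end{equation}

\paragraph{Step 2: Block-encoding $A$.}
Encode a node by its root $x$, its depth, and the labels of the edges leading to it, padded with zeros. A label records the chosen term, the grid increment and the index $i$. Strings that encode no node are treated as isolated nodes with $D_v=1$. Whether a string is a node, and if so its type and its position on the grid, can be computed without queries. This gives a block-encoding of $D$.

To apply $B$, compute the type and position of the current node $v$, and prepare
\[
\sum_{v'\text{ child of }v}\sqrt{\frac{a_{v'}}{2\kappa^2}}\,\ket{\text{label of }v'}\ket0+\ket{\,\cdot\,}\ket1
\]
in the next label register and a flag qubit. Then uncompute the workspace and increase the depth by one. Leaves and invalid strings are flagged.

The increment $y-x$ has a product law whose factors are discretized periodic Gaussians. Their masses on intervals are efficiently computable, so the amplitudes $\sqrt{\tilde P(x,y)}$ can be prepared as in \cite{GR}. The remaining factor depends on a single value $V_j(y)$ or $\rho_0(y)$, which is queried and then uncomputed. A linear combination of $D$, $B$ and $B^\dagger$ now block-encodes $A$ with normalization $\bigO(\kappa)$ and $\bigO(1)$ queries.

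\paragraph{Step 3: Inverting $A$.}
If $A$ is block-encoded with normalization $\alpha$ and $\|A^{-1}\|\le\alpha'$, then $A^{-1}/(2\alpha')$ can be block-encoded to error $\varepsilon'\le1/(\alpha\alpha')$ with $\bigO(\alpha\alpha'\log\frac1{\varepsilon'})$ calls \cite[Theorem 41]{GSLW}. We take $\varepsilon'$ to be a small multiple of $\varepsilon/(\kappa\alpha')$. By \eqref{eq:Ainv} this uses $\bigO(\kappa^3k\log\frac{\kappa k}\varepsilon)$ queries. On the roots, the encoded matrix is $\operatorname{diag}(\tilde\rho)/(2\alpha')$.

\subsubsection{The query complexity}

\begin{theorem}[Quantum algorithm for nonlinear WPOs and mean-field games]\label{thm:main}
Let the $U_j$ be admissible, let \eqref{eq:kappa} hold, and let $0<\varepsilon<1/2$. Take $k$ from \eqref{eq:k} and any $N_x$ allowed by Lemma~\ref{lem:disc}. With success probability at least $2/3$, a quantum circuit can
\begin{enumerate}
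\item[(i)] prepare the state $\ket{\boldsymbol\rho(T)}\propto\sum_x\rho_T(x)\ket x$ to error $\varepsilon$, with a flag indicating success, using
\[
\bigO\Big(\kappa^5k^2\log\frac{\kappa k}\varepsilon\Big)\quad\text{queries};
\]
\item[(ii)] estimate $\psi_j(x)$, $\eta_j(x)$ or $\rho_j(x)$, for given $j$ and grid point $x$, to relative error $\varepsilon$, using
\[
\bigO\Big(\frac{\kappa^6k^2}\varepsilon\log\frac{\kappa k}\varepsilon\Big)\quad\text{queries}.
\]
\end{enumerate}
The gate count is larger by a factor polynomial in $d$, $k$, $L$, $\log N_x$ and $|\log\beta\tau|$.
\end{theorem}

\begin{proof}
\textbf{Part (i).}
Apply the circuit of Step 3 to the uniform superposition of the roots, and flag the roots. Up to error $\varepsilon'$, the flagged vector is
\[
\frac{N_x^{-d/2}}{2\alpha'}\sum_x\tilde\rho(x)\ket x .
\]
By Lemma~\ref{lem:disc}, its norm is at least $1/(4\alpha')$ and its normalization is within $\varepsilon/2$ of $\ket{\boldsymbol\rho(T)}$. Amplitude amplification \cite{BHMT} needs $\bigO(\alpha')$ rounds.

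\textbf{Part (ii).}
Use $\tilde\psi_j^{(k)}(x)$ or $\tilde\eta_j^{(k)}(x)$ as the root. Its diagonal entry in $A^{-1}/(2\alpha')$ is at least $1/(4\kappa\alpha')$. Amplitude estimation \cite{BHMT} finds it to relative error $\varepsilon/10$ in $\bigO(\kappa\alpha'/\varepsilon)$ rounds. The density is recovered from $\rho_j=zf_j(x,z)$ with $z=\psi_j\eta_j$, and its logarithm is $1$-Lipschitz in $\log z$.

The gate count follows from Step 2. Rounding errors in the unitaries add up linearly, so an inverse polynomial precision suffices in each call.
\end{proof}

\begin{remark}
A power of $\kappa$ is unavoidable. Let $d=N=\beta T=1$, $U_1=0$ and $\rho_0=1$, and let $\kappa$ be a large integer. Let $w_1$ equal $1$, except possibly for a tent of height $\kappa$ on one of the intervals $[i/\kappa,(i+1)/\kappa]$. The heat kernel is within $10^{-3}$ of $1$, so $\rho_T(0)$ is within one percent of $1/\int w_1$, which is $1$ or about $2/3$. Distinguishing these cases takes $\Omega(\sqrt\kappa)$ quantum queries \cite{BBBV}.

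For this reason we do not use the rescaling in \cite[Theorem 3.4]{JLY}. Problem \eqref{eq:entropic} is invariant under $(\mathcal F_j,T,\beta)\mapsto(\mathcal F_j/G,GT,\beta/G)$, which leaves $\kappa$ unchanged. It is not invariant if $\beta$ is held fixed.
\end{remark}

\section{Classical computational cost}\label{sec:classical}

\begin{remark}\label{rem:linear}
If $N=1$ and $U_1=0$, then $\rho_T=w_1P(\rho_0/Pw_1)$. These are two nested averages of quantities in $[\kappa^{-1},\kappa]$. Monte Carlo sampling evaluates them to relative error $\varepsilon$ with $(\kappa/\varepsilon)^{\bigO(1)}$ queries in any dimension.
\end{remark}

Once the entropy is added, no classical algorithm has polynomial cost.

\begin{theorem}[Superpolynomial speedup]\label{thm:lower}
Let $N=1$ and $U_1(q)=q\log q-q$. For infinitely many $d$ there are $\beta,T\le1$, a density $\rho_0$ and a family of potentials with $\|V\|_\infty=\bigO(\log d)$, such that $\kappa$, $\Gamma$, $L$, $1/\beta$ and $1/T$ are all $d^{\bigO(1)}$ and the following holds. To estimate $\rho_T(0)$ to relative error $1/d$ with probability $2/3$,
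\begin{enumerate}
\item[(i)] a quantum circuit needs only $d^{\bigO(1)}$ queries and gates;
\item[(ii)] every randomized algorithm needs $d^{\Omega(\log d)}$ evaluations of $V$ in the worst case, even if it knows $\rho_0$.
\end{enumerate}
\end{theorem}

Part (i) follows from Theorem~\ref{thm:main} and the bounds on the parameters. For part (ii), we first show that nested arithmetic and harmonic means are hard to evaluate, and then realize them with the heat kernel.

\subsection{Nested arithmetic and harmonic means}

Consider the complete binary tree with leaves $\omega\in\{\pm1\}^n$, and mark each level as arithmetic or harmonic. Given positive values at the leaves, each inner node takes the marked mean of its two children. Let $\M$ be the value of the root.

\begin{lemma}\label{lem:means}
For infinitely many $n$ there are a marking and a number $1<\Lambda\le n$ such that, for leaf values $\Lambda^{z_\omega}$ with $z_\omega\in\{0,1\}$, estimating $\M$ within a factor $3/2$ with probability $2/3$ takes $n^{\Omega(\log n)}$ randomized queries to $z$.
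\end{lemma}

\begin{proof}
Let $m$ be a large odd integer. Put $J=m^{12}$, $\xi=m^{-3}$ and $\mu=\tanh\xi$. Consider the walk on $\mathbb Z$ that moves from $s$ to $s\pm1$ with probability
\[
p_\pm(s)=\frac{\cosh((s\pm1)\xi)}{2\cosh\xi\,\cosh(s\xi)}\in[\tfrac13,\tfrac23].
\]
These probabilities telescope along a path. So the walk from $s$ can also be generated as follows. Choose a direction $\iota=\pm1$ with probability $(1\pm\tanh s\xi)/2$. Then take the steps $\iota Y_1,\iota Y_2,\dots$, where the $Y_i$ are independent signs with mean $\mu$.

\textbf{One block.}
Take the $2^m$-ary tree of depth $2J$, with arithmetic means at even depths and harmonic means at odd depths. For $\sigma=1$ call the arithmetic nodes active, and for $\sigma=0$ the harmonic ones. Assign random states $s^\sigma(v)$, starting from $0$ at the root. The children of an active node take independent steps of the walk from their parent's state. The children of any other node copy its state. The bit of a leaf is $1$ if its state is positive and $0$ otherwise.

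Call the assignment regular if, at every active node with state $s$, at least a fraction $(1-\frac1{2J})p_\pm(s)$ of the children have state $s\pm1$, for both signs. By the Chernoff bound this fails with probability at most $2^{2mJ+1}\exp(-2^m/(24J^2))=o(1)$.

Suppose that the assignment is regular, that $\sigma=1$, and that all leaves with bit $1$ have value at least $\alpha$. By induction, a node with state $s$ and $i$ active steps remaining has value at least $\alpha(1-\frac1{2J})^i$ times the probability that the walk from $s$ is positive after $i$ steps. At the root this probability is $1/2$, by symmetry and because $J$ is odd. For $\sigma=0$ we apply the same argument to the reciprocals. Thus, for regular assignments,
\begin{equation}\label{eq:block}
\begin{aligned}
\sigma=1,\ \text{all leaves with bit $1$ are}\ge\alpha&\quad\Longrightarrow\quad\text{the root is}\ge\alpha/4,\\
\sigma=0,\ \text{all leaves with bit $0$ are}\le\alpha&\quad\Longrightarrow\quad\text{the root is}\le4\alpha .
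\end{aligned}
\end{equation}
Taking leaf values $1$ and $17$ shows that no bit string comes from regular assignments of both kinds. So $\sigma$ is a partial Boolean function $\mathsf g$ of the leaf bits.

\textbf{A block needs more than $m$ queries.}
Fix a deterministic algorithm with $m$ queries. We generate $s^0$ and $s^1$ together, revealing only the paths to the queried leaves. We claim that, with probability $1-\bigO(i/m^2)$, every node revealed by the first $i\le m$ queries satisfies
\begin{equation}\label{eq:invariant}
|s^0(v)-s^1(v)|\le i,\qquad|s^0(v)|\ge\tfrac12\mu\operatorname{depth}(v)-im^7 .
\end{equation}
At a leaf this gives $|s^0|\ge\mu J-m^8>m$. The two bits then agree, and the next query is the same in both cases.

The claim holds for the root when $i=0$. Suppose that it holds for $i-1$, and that the $i$-th path leaves the revealed tree at $v$. For each $\sigma$, the states along the new part form a fresh walk from $s^\sigma(v)$. Use the same $Y_1,Y_2,\dots$ for both walks, and couple the directions maximally. There are three bad events.
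\begin{itemize}
\item The directions differ. This has probability at most $m\xi=m^{-2}$.
\item The direction for $\sigma=0$ satisfies $\iota s^0(v)<-m^7/4$. This has probability at most $\e^{-m^4/2}$.
\item $\max_{t\le J}|Y_1+\dots+Y_t-\mu t|>m^7/4$. By Kolmogorov's inequality this has probability at most $16m^{-2}$.
\end{itemize}
Suppose that none occurs, and let $v'$ lie $t$ levels below $v$ on the new path. The two walks have made at least $(t-1)/2$ steps, and their numbers of steps differ by at most one. This gives the first inequality in \eqref{eq:invariant}. The second follows from
\[
\iota s^0(v')\ge|s^0(v)|-m^7/2+\mu(t-1)/2-m^7/4 .
\]
Hence the two transcripts agree with probability $1-\bigO(1/m)$. By Yao's principle, the bounded-error randomized query complexity satisfies $\mathsf R(\mathsf g)>m$.

\textbf{Composition.}
For partial Boolean functions one has $\mathsf R(\mathsf f\circ\mathsf g)=\Omega(\mathsf R(\mathsf f)\sqrt{\mathsf R(\mathsf g)})$, by \cite[Corollary 1]{GLSS} and error reduction. Let $r=\lfloor\log_2m\rfloor$. The $r$-fold composition of $\mathsf g$ therefore needs $(\Omega(\sqrt m))^r=m^{\Omega(\log m)}$ queries.

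Stack $r$ layers of blocks, and replace each $2^m$-ary mean by $m$ binary levels of the same kind. This gives $n=2Jmr$. Take $\Lambda=4\cdot16^r\le n$. By \eqref{eq:block}, $\M\ge4^{r+1}$ when the composed function is $1$, and $\M\le4^r$ when it is $0$.
\end{proof}

\subsection{Realization with the heat kernel}

Fix a large $n$, a marking and $\Lambda$ as in Lemma~\ref{lem:means}. Put
\[
d_0=n^{13},\quad d=d_0+n+1,\quad\Gamma=n^3,\quad2\beta=\frac1{\Gamma-1},\quad2\beta T=n^{-18}.
\]
Dilate the torus to side $n^9$. Then $Pg(x)=\E g(x+Z)$ for a standard Gaussian vector $Z$. Densities remain relative to the uniform probability measure.

Write $x=(x^{\rm c},x^{\rm m},x^{\rm p})\in\mathbb R^{d_0}\times\mathbb R^n\times\mathbb R$. The first block is a {\it clock}, since its squared norm grows by about $d_0$ in each step. The second is a {\it memory} for the path taken in the tree. The last coordinate is a {\it pointer}, which makes each binary choice and holds it while it is copied to the memory. Let
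\[
\delta=n^{-12},\qquad a=\sqrt{2\log(1/\delta)},\qquad\gamma=1/(8n^4).
\]

The sign $\omega_i$ is chosen at stage $t_i\in\{4in,4in+1\}$, where $t_i$ is odd exactly when the corresponding level is arithmetic. A {\it site} is a pair $v=(t,(\omega_i)_{i:\,t_i<t})$, with stage $0\le t\le n^4$. Its children are its extensions at stage $t+1$; there are two if $t$ is some $t_i$, and otherwise one. Define $c_v\in\mathbb R^n$ and $\zeta_v\in\mathbb R$ by
\[
(c_v)_i=\omega_i\min\{(t-t_i-1)_+,2n\},\qquad
\zeta_v=\begin{cases}\omega_ia&\text{if }t_i<t\le t_i+2n+1\text{ for some }i,\\0&\text{otherwise.}\end{cases}
\]
With $\phi(s)=\min(1,s_+)$, set
\[
\chi_v(x)=\phi\Big(2t+1-\frac1\gamma\Big|\frac{|x^{\rm c}|^2}{d_0}-t\Big|\Big)\,
\phi\big(n-|x^{\rm m}-c_v|\big)\,\phi\Big(1-\frac{|x^{\rm p}-\zeta_v|}\delta\Big).
\]
The cells $\mathcal C_v=\{\chi_v>0\}$ lie in $[-n^9/4,n^9/4]^d$ and are disjoint. Indeed, the clock separates different stages, and the pointer or the memory separates two sites of the same stage. For $e\in\{0,1\}$ define a weight and a Markov operator by
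\[
\Theta_e=\delta^3+\sum_{v:\ t\equiv e\ (\mathrm{mod}\ 2)}\chi_v,\qquad P_eg=\frac{P(\Theta_eg)}{P\Theta_e}.
\]

\begin{lemma}\label{lem:cells}
Let $v$ have stage $t<n^4$, let $x\in\mathcal C_v$, and let $e\equiv t+1\pmod2$. Then $P_e(x,\cdot)$ gives the cell of each child of $v$ probability $1/(\text{number of children})+\bigO(a\delta)$.
\end{lemma}

\begin{proof}
For a child $v'$, the expectation $\E\chi_{v'}(x+Z)$ is a product of three factors.

\textbf{Clock.}
The increment of $|x^{\rm c}|^2$ differs from $d_0$ by $2x^{\rm c}\cdot Z^{\rm c}+|Z^{\rm c}|^2-d_0$. Since $|x^{\rm c}|^2\le2n^{17}$, this exceeds $\gamma d_0=n^9/8$ in absolute value with probability $\e^{-\Omega(n)}$. Otherwise the clock factor is $1$ for stage $t+1$ and $0$ for all other stages.

\textbf{Memory.}
We have $|x^{\rm m}-c_{v'}|\le n+1$. With probability bounded below, the component of $Z^{\rm m}$ along $x^{\rm m}-c_{v'}$ lies in $[-5,-4]$ and the orthogonal part has squared norm at most $2n$. The new squared distance to $c_{v'}$ is then at most $(n-3)^2+2n\le(n-1)^2$, so the memory factor is $1$.

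\textbf{Pointer.}
Since $|\zeta_{v'}-\zeta_v|\le a$, the third factor is $\Omega(\delta\e^{-a^2/2})=\Omega(\delta^2)$.

Thus $\E\chi_{v'}(x+Z)=\Omega(\delta^2)$. If there are two children, their clock and memory factors coincide, their pointers are $\pm a$, and $|x^{\rm p}|<\delta$. The two expectations then have ratio $1+\bigO(a\delta)$.

Any other site of stage $t+1$ disagrees with $v$ in some $\omega_i$ with $t_i<t$. If $t\le t_i+2n$, reaching its cell requires $|Z^{\rm p}|\ge2a-2\delta$, an event of probability $\bigO(\delta^4)$. Otherwise it requires $|Z_i^{\rm m}|\ge2n$. Reaching a periodic translate of any cell requires $\|Z\|_\infty\ge n^9/2$. All these events, together with the constant $\delta^3$, contribute $\bigO(\delta^3)$ to $P\Theta_e(x)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instance.}
Encode the bits $z$ in the function
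\[
h(x)=1+\sum_{\omega}(\Lambda^{z_\omega}-1)\,\phi\big(n+1-|x^{\rm m}-2n\omega|\big).
\]
The summands have disjoint supports. So $1\le h\le\Lambda$, $h(0)=1$, and each value of $h$ depends on at most one bit. Put
\[
\rho_0=\frac{\Theta_1P\Theta_0}{Z_0},\qquad\bar\psi=\frac{P\Theta_1}{Z_0},\qquad
V=-2\beta\log\big(\Theta_0^\Gamma\,\bar\psi^{\Gamma-1}h\big),
\]
where $Z_0\in[\delta^6,4]$ normalizes $\rho_0$. Only $h$ depends on $z$. Hence one query to $z$ simulates one query to $V$.

Equation \eqref{eq:f} now reads $b_1^\Gamma=\Theta_0^\Gamma h\,(\bar\psi/\psi_1)^{\Gamma-1}$. Substitute $b_1=\Theta_0y_0$ and $\eta_0=y_1P\Theta_0$. Then $\psi_1=\bar\psi P_1(1/y_1)$, and the Cole-Hopf system becomes
\begin{equation}\label{eq:game}
y_1=P_0y_0,\qquad y_0=h^{1/\Gamma}\big(P_1(1/y_1)\big)^{-(1-1/\Gamma)} .
\end{equation}
The terminal density is
\begin{equation}\label{eq:readout}
\rho_T=\Theta_0\bar\psi\,(h/y_0)^{1/(\Gamma-1)} .
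\end{equation}

\textbf{The parameters.}
The map $y_0\mapsto y_0$ defined by \eqref{eq:game} preserves continuous functions with values in $[1,\Lambda]$, and it contracts $\dist$ by the factor $1-1/\Gamma$. Hence $1\le y_0,y_1\le\Lambda\le n$. Since $\delta^3\le\Theta_e\le2$, condition \eqref{eq:kappa} holds with $\kappa=2\delta^{-6}$, and $\|V\|_\infty=\bigO(\log n)$. The functions $\Theta_e$, $P\Theta_e$ and $h$ have Lipschitz constants $n^{\bigO(1)}$ and are at least $\delta^3$. So $L=n^{\bigO(1)}$, also on the unit torus.

\textbf{The solution evaluates the tree.}
For a site $v$, let $\M_v$ be the value of the node $(\omega_i)_{i:\,t_i<t}$ of the binary tree. Let $\epsilon_t$ be the supremum of $|\log(y_{t\bmod2}(x)/\M_v)|$ over sites $v$ of stage $t$ and $x\in\mathcal C_v$. Clearly $\epsilon_t\le\log n$.

By Lemma~\ref{lem:cells}, the averages in \eqref{eq:game} are arithmetic means over the children at odd stages, and harmonic means at even stages. The error is a factor $1+\bigO(\Lambda a\delta)=1+\bigO(n^{-10})$. This matches the marking, by the choice of the $t_i$. The exponent $1/\Gamma$ changes the logarithm by at most $\Gamma^{-1}\log n$, and so
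\[
\epsilon_t\le\epsilon_{t+1}+\bigO(n^{-10})+n^{-3}\log n .
\]
For $t\ge5n^2$ all choices have been copied, so $c_v=2n\omega$ and $h=\Lambda^{z_\omega}=\M_v$ on $\mathcal C_v$. The last term is then absent, and at even stages $\epsilon_{t+1}$ is multiplied by $1-n^{-3}$. Iterating from $t=n^4$ down to $0$ gives
\[
\epsilon_0\le(1-n^{-3})^{(n^4-5n^2)/2-1}\log n+\bigO(n^{-6})+\frac{5\log n}n=o(1).
\]

The origin lies in the cell of the initial site, so $y_0(0)=(1+o(1))\M$. By \eqref{eq:readout}, an estimate of $\rho_T(0)$ with relative error $1/d$ determines $y_0(0)$ within a factor $1+\bigO(\Gamma/d)=1+o(1)$. By Lemma~\ref{lem:means}, it therefore requires $n^{\Omega(\log n)}=d^{\Omega(\log d)}$ queries.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

We have shown that nonlinear regularized WPOs and time-discretized mean-field games reduce to a single linear system on a tree. A quantum computer solves this system at a cost polynomial in the dimension and the condition numbers. For the entropic JKO step, the speedup over all randomized algorithms is superpolynomial. The exponents in the hard instances are large, and we have not tried to reduce them.

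Several questions remain.
\begin{itemize}
\item For \textbf{sampling}, our lower bound concerns a point value of the density. We do not know whether sampling from $\rho_T$ with constant total variation error is classically hard.
\item For \textbf{mean-field games}, the cost is polynomial in $N$, but we have not estimated the time discretization error. Its $\Gamma$-convergence is studied in \cite{BCDN}.
\item For \textbf{Schr\"odinger bridges}, the update $f(x,z)=\rho_T(x)/z$ is also a Stieltjes function, so the forest construction applies to damped Sinkhorn iterations. Theorem~\ref{thm:conv} does not apply, because $\theta=1$.
\item For \textbf{stiffer energies}, such as $q^m$ with $m>2$ or a hard density constraint, the representation \eqref{eq:loewner} fails, and we do not know whether polynomial quantum complexity persists.
\end{itemize}

\end{document}
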